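# Distribution-Free Finite-Time Bounds for Reinforcement Learning under the Minimax Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heger's $\hat Q$-learning converges to the minimax-optimal Q-function of a finite discounted Markov decision process if every state-action pair is tried infinitely often. We present a model-based variant that has the same limit and also a finite-time guarantee. Suppose that there are $m$ state-action pairs and that costs are bounded. With probability at least $1-\delta$, only $O(m\log T\,\log^2(m\log T/\delta))$ trials within the first $T$ steps cost more than the minimax value. No tolerance is allowed in this comparison, and no state has to be visited. The bound does not depend on the probabilities, the discount factor or the number of outcomes of an action. It is optimal up to logarithmic factors, whereas greedy $\hat Q$-learning can have $\Omega(m^2)$ such trials in polynomially many steps. The theorem extends to Heger's $\alpha$-value applied step by step.

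## 1 INTRODUCTION

A risk-averse agent in *Reinforcement Learning* (RL) wants to keep its total cost below the best bound that can be guaranteed. In an unknown world it will sometimes fail to do so. We ask how often this has to happen.

The world is a *Markov decision process* (MDP) with a finite state set $S$ and finite nonempty sets $A(i)$ of admissible actions. Let $M$ be the set of admissible state-action pairs and $m:=|M|$. Each pair $x\in M$ has an unknown distribution $P_x$ on $S\times[0,1]$. A draw $(j,c)$ from $P_x$ is an *outcome*, consisting of a successor state and an immediate cost. Any bounded nonnegative costs can be scaled to $[0,1]$, and the set of costs need not be countable. The discount factor is $\gamma\in[0,1)$.

Following (Heger, 1994), we call a single step an *episode*. In episode $t=1,2,\dots$ the agent is in a starting state $i_t$, takes an action $a_t$, and observes a fresh outcome $(j_t,c_t)$ of $x_t:=(i_t,a_t)$. Unless stated otherwise, $x_t$ may be chosen by any randomized rule that depends on the past. In particular, $i_{t+1}$ may differ from $j_t$, and restarts may be chosen by an adversary.

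A *table* is a function $Q:M\to[0,1/(1-\gamma)]$. We write $V_Q(i):=\min_{a\in A(i)}Q(i,a)$ and call the minimizing actions *greedy*. The norm $\|\cdot\|$ is the maximum norm.

Sections 2 to 4 prepare the results, which are stated in section 5. The appendix contains the proofs.

## 2 PROBLEMS OF CONVERGENCE IN THE LIMIT

### 2.1 THE $\hat Q$-LEARNING THEOREM

The *minimax value* $V^*(i)$ is the least bound on the total discounted cost that some policy keeps with probability one from state $i$. By (Heger, 1994), $V^*=V_{Q^*}$, where $Q^*$ is the table with

$$Q^*(x)=\operatorname*{ess\,sup}_{(j,c)\sim P_x}\,[\,c+\gamma V_{Q^*}(j)\,].\tag{1}$$

A stationary policy is minimax-optimal if and only if it is greedy for $Q^*$. After each episode, $\hat Q$-learning performs the update

$$Q(x_t):=\max\{Q(x_t),\ c_t+\gamma V_Q(j_t)\}.$$

Heger's convergence theorem assumes an initial table below $Q^*$. It says that, with probability one, the table stays below $Q^*$, and that it converges to $Q^*$ if every pair is used infinitely often. If every state is visited infinitely often, nearly greedy action selection suffices to find the optimal policies.

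### 2.2 WHAT CAN BE BOUNDED IN FINITE TIME

Consider one state with two actions. The first costs $1/2$. The second costs $1$ with probability $p$ and nothing otherwise. The first is optimal if $p>0$ and the second if $p=0$, and it takes about $1/p$ episodes to tell these cases apart. So the time needed to find an optimal policy has no distribution-free bound.

However, an agent that takes the second action until it sees the cost $1$ is harmed only once. This suggests counting the harm that actually occurs.

A *trial* is a run of consecutive episodes $s,\dots,s'$ with $i_{t+1}=j_t$ for $s\le t<s'$. It is an *overrun* if

$$\sum_{t=s}^{s'}\gamma^{t-s}c_t>V^*(i_s).$$

An agent that knows the MDP can avoid overruns altogether.

Let $Q_t$ be the agent's table at the start of episode $t$, and let $V_t:=V_{Q_t}$. The episode is a *surprise* if

$$c_t+\gamma V_t(j_t)>Q_t(x_t).$$

This is the event on which $\hat Q$-learning changes its table. A greedy agent with a fixed table below $Q^*$ cannot overrun without a surprise.

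There is an elementary bound. Suppose that the agent solves (1) for the outcomes seen so far. Then a surprise requires a record cost for some triple $(i,a,j)$, so the expected number of surprises in $T$ episodes is $O(m|S|\log T)$. Our aim is to remove the factor $|S|$. The difficulty is that $V_t$ decides which outcomes are dangerous. It depends on the outcomes already seen, both through the cycles of the MDP and through the agent's choice of what to try.

## 3 DECISION CRITERIA

We treat a family of criteria at once. For $\alpha\in[0,1)$, Heger's *$\alpha$-value* of a bounded random variable $X$ can be written as

$$\hat m_\alpha(X)=\min\{q: P(X>q)\le\alpha\}.$$

Define

$$(\Phi Q)(x):=\hat m_\alpha\big(c+\gamma V_Q(j)\big),\qquad (j,c)\sim P_x .$$

The $\alpha$-value is monotone and commutes with adding constants. Hence $\Phi$ is a monotone $\gamma$-contraction on tables. From now on $Q^*$ denotes its fixed point and $V^*:=V_{Q^*}$.

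- For $\alpha=0$ this is the *minimax criterion* (1).
- For $\alpha>0$ it is the *iterated $\alpha$-value criterion*. The agent plans for the worst case after disregarding, at each pair, outcomes of total probability at most $\alpha$. In general this differs from taking the $\alpha$-value of the whole return.

With the table $Q^*$, each episode is a surprise with probability at most $\alpha$. The learning task is to come close to this rate with tables that never exceed $Q^*$.

## 4 DYNAMIC PROGRAMMING ON BATCHES

Cut the sequence of outcomes of each pair into consecutive *batches* of sizes $2,2,4,4,8,8,\dots$. The two batches of size $2^l$ are the *twins of level $l$*, written $(x,l,0)$ and $(x,l,1)$. The *level of a pair* is the largest $l$ for which both twins are complete, or $0$ if there is none. A pair reaches level $l$ after $2^{l+2}-4$ uses. It is therefore used at most $4\cdot2^l$ times while at level $l$.

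Fix $\delta\in(0,1)$. For $l\ge1$ let

$$\kappa_l:=\ln\frac{8ml^2}{\delta},\qquad k_l:=\min\big\{k\in\{0,\dots,2^l\}: P(\mathrm{Bin}(2^l,\alpha)>k)\le e^{-\kappa_l}\big\}.$$

Suppose that at most one batch has been selected for each pair. If the batch selected for $x$ has level $l$, let

$$(\hat\Phi Q)(x):=\text{the $(k_l+1)$-th largest of the numbers } c+\gamma V_Q(j),\ \ (j,c)\text{ in the batch},\tag{2}$$

counted with multiplicity. If $x$ has no selected batch, or if $k_l=2^l$, let $(\hat\Phi Q)(x):=0$.

The operator $\hat\Phi$ is also a monotone $\gamma$-contraction on tables. Its fixed point is the *table of the selection*. Value iteration converges to it geometrically. It can also be found exactly, because it solves one of finitely many linear systems. We assume that it is computed exactly, and we count experience rather than computation.

For $\alpha=0$ we have $k_l=0$. Then (2) is Heger's minimax equation for the selected outcomes, and it does not involve $\delta$.

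## 5 TWIN $\hat Q$-LEARNING

### 5.1 THE ALGORITHM

> 1. Let $Q:=0$.
> 2. Observe the starting state, select an action and execute it.
> 3. Store the outcome with the pair just used.
> 4. If the level of this pair is unchanged, go to step 2.
> 5. For **every** pair of positive level, toss a new fair coin to select one of the twins of its current level.
> 6. Let $Q$ be the table of this selection, and go to step 2.
>
> Figure 1: Twin $\hat Q$-learning.

The episodes between two changes of level form a *round*. Tossing all coins anew in every round is what allows us to control the dependence described in section 2.2.

We consider two rules for step 2, each with a fixed order for breaking ties. The *greedy rule* always takes a greedy action. The *log-greedy rule* takes a least used action of the current state if that action has been used fewer than $\log_2t$ times, and a greedy action otherwise.

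### 5.2 CORRECTNESS AND FINITE-TIME BOUNDS

For an integer $T\ge2$, which the algorithm need not know, put

$$L:=\lceil\log_2T\rceil,\qquad \Lambda:=\ln\frac{16m^2L^3}{\delta},\qquad \Gamma:=600\,mL\Lambda^2 .$$

**Theorem 1** *Let $\alpha\in[0,1)$. In every MDP of section 1, and for every rule that chooses starting states and actions, twin $\hat Q$-learning has the following properties.*

*(a) With probability at least $1-\delta$, we have $Q_t\le Q^*$ for all $t$. If $\alpha=0$, this holds with probability one.*

*(b) With probability one, if every pair is used infinitely often, then $Q_t\to Q^*$.*

*(c) For each $T\ge2$, with probability at least $1-\delta$, the number of surprises in the first $T$ episodes is at most*

$$\alpha T+2\sqrt{\alpha T\,\Gamma}+\Gamma .$$

For $\alpha=0$, parts (a) and (b) are the conclusions of Heger's theorem. Part (c) adds that there are at most $\Gamma$ surprises, without any condition on visits. The next theorem gives the consequences for the costs paid. We write $R^\pi(i)$ for the total discounted cost of a policy $\pi$ started in $i$.

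**Theorem 2** *Let $\alpha=0$, and let twin $\hat Q$-learning use the greedy or the log-greedy rule. Fix $T\ge2$. For (b) and (c), let $\epsilon>0$ and let the integer $H\ge1$ satisfy $\gamma^H\le\epsilon(1-\gamma)$.*

*(a) With probability at least $1-\delta$, every family of disjoint trials within the first $T$ episodes contains at most $2\Gamma$ overruns.*

*(b) Suppose that there are no restarts. With probability at least $1-\delta$, at most $2H\Gamma$ times $t\le T-H+1$ satisfy $\sum_{\tau\ge0}\gamma^\tau c_{t+\tau}>V^*(i_t)+\epsilon$.*

*(c) Suppose that the first $T$ episodes form trials of length $H$. Let $i^k$ be the first state of trial $k$ and $\pi_k$ the greedy policy at its start. With probability at least $1-2\delta$, for every $\beta\in(0,1)$, all but at most $3\Gamma/\beta$ of these trials satisfy*

$$\hat m_\beta\big(R^{\pi_k}(i^k)\big)\le V^*(i^k)+\epsilon .$$

*(d) Under the log-greedy rule the following holds with probability one. If every state is a starting state infinitely often, then $Q_t\to Q^*$, and eventually every greedy policy is minimax-optimal.*

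Part (a) needs no tolerance. In (b) and (c) the tolerance only pays for the unobserved tail of the return, and $H$ need only be logarithmic in $1/\epsilon$.

### 5.3 COMPARISONS WITH OTHER LEARNERS

No learner can improve the order of Theorem 2(a) by more than logarithmic factors. The same holds for Theorem 1(c) at $\alpha=0$, and for its square-root term when $0<\alpha\le1/2$.

**Theorem 3** *(a) Let $\alpha=0$. For every learner and all $n,d\ge1$, there is an MDP with $n$ states and $m=nd$ pairs in which $m$ trials of one episode each produce at least $(m-n)/2$ overruns in expectation.*

*For (b) and (c), let $m,N\ge2$ and $T=(m-1)N$. There are an MDP with $m$ pairs and a sequence of $T$ starting states with the following properties.*

*(b) Let $\alpha=0$. A learner that keeps $Q_t\le Q^*$ with probability one in every MDP has at least $(m-1)\ln N$ surprises in expectation.*

*(c) Let $0<\alpha\le1/2$ and $\delta\le\min\{1/8,1/T\}$. A learner that keeps $Q_t\le Q^*$ with probability at least $1-\delta$ in every MDP has at least*

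$$\alpha T+\tfrac14\sqrt{\alpha(1-\alpha)(m-1)T}-1$$

*surprises in expectation.*

The original algorithm does not satisfy Theorem 2(a).

**Theorem 4** *Let $\alpha=0$, $0<\gamma<1$ and $k\ge3$. There is a goal task with $m=3k+1$ pairs, finitely many costs and trials of at most $k+1$ episodes that has the following property. Greedy $\hat Q$-learning, started at zero and breaking ties by lowest index, has at least $k(k-2)$ overruns in its first $k^5$ trials with probability $1-O(1/k)$.*

In the same task, twin $\hat Q$-learning has $O(k\log^3k)$ overruns in $k^5$ trials with probability at least $1-1/k$.

## 6 RELATED WORK

The minimax equations, the $\alpha$-value and $\hat Q$-learning are taken from (Heger, 1994). Littman & Szepesvári (1996) place its convergence in a general framework. Szepesvári (1997) shows that a greedy model-based minimax learner behaves optimally after a finite time.

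The closest finite-time results concern "worst path" RL. Du, Wang & Huang (2023) prove constant regret for finite horizons, with a constant that grows with the inverses of small visitation and transition probabilities. Deng, Khan & Zou (2025) show that about $m/p_{\min}$ simulator samples are needed and suffice, where $p_{\min}$ is the least positive transition probability. These papers measure the worst-case value of the agent's policy. By section 2.2, some dependence on the probabilities is unavoidable for that measure, and we do not improve their bounds for it. Theorem 2 shows that the dependence disappears for realized costs and for $\beta$-values. We know of no earlier distribution-free bound on exact overruns that is nearly linear in $m$.

Iterated quantiles are studied by de Castro & Galvao (2019). Bounding the probability of a violation, instead of finding the worst case, is the viewpoint of the scenario approach (Calafiore & Campi, 2005). An extra factor for the number of successors also occurs in lower-order terms for the expected cost (Zamir, Zurek & Chen, 2026).

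Several ideas in the proof are borrowed.

- Freezing one entry of the table in Lemma 1 is the leave-one-out method of Agarwal, Kakade & Yang (2020), who use fixed sample sizes.
- Doubling batches and counting the orders in which they can be completed are due to Zhang, Chen, Lee & Du (2024). Their MDPs are layered, so values at later steps do not use the samples of earlier steps.
- Choosing at random between two samples appears in (van Hasselt, 2010) and (Steinke & Zakynthinou, 2020). Blanc (2023) uses subsampling against adaptivity.
- Lemma 2 is a standard entropy argument, in the manner of (Chung, Graham, Frankl & Shearer, 1986).

The added step is Lemma 3. It uses the coins to combine the first two methods in MDPs with cycles.

## 7 CONCLUSIONS AND FUTURE WORK

Under the minimax criterion, learning costs only polylogarithmically many overruns per state-action pair, however rare the dangerous outcomes are.

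Twin $\hat Q$-learning gives up some of the simplicity of the original. It stores outcomes, solves up to $mL$ fixed-point equations in $T$ episodes, and its tables need not increase. From infinitely many visits to every state we have deduced convergence only for the log-greedy rule. We leave open the exact logarithmic factors, and whether the coins can be omitted.

## APPENDIX: PROOFS

We draw an independent infinite sequence of outcomes for each pair in advance. The $n$-th use of the pair returns the $n$-th entry. This does not change the law of the process, and it makes all batches independent, whether or not they are ever observed. The coins are independent of the batches.

### A.1 STANDARD INEQUALITIES

Let $X_1,\dots,X_n\in\{0,1\}$, where $X_t=1$ has conditional probability $p_t$ given the past. For $s>0$ we have $1+(s-1)p_t\le e^{(s-1)p_t}$, and hence

$$\mathrm E\big[s^{\sum X_t}\,e^{-(s-1)\sum p_t}\big]\le1.\tag{3}$$

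Let $Y$ be binomial with mean $\mu$. Markov's inequality, with $s=\sqrt{y/\mu}$ and $-\ln s\le 1/s-1$, gives

$$P(Y\ge y)\le e^{-(\sqrt y-\sqrt\mu)^2}\ \ (y\ge\mu),\qquad P(Y\le y)\le e^{-(\sqrt y-\sqrt\mu)^2}\ \ (0\le y\le\mu).\tag{4}$$

The cases $y=0$ and $\mu=0$ are immediate. The first inequality implies

$$\sqrt{k_l}\le\sqrt{2^l\alpha}+\sqrt{\kappa_l}.\tag{5}$$

We also use Pinsker's inequality: total variation distance is at most $\sqrt{\mathrm{KL}/2}$, where KL is the relative entropy in natural units.

### A.2 PROOF OF THEOREM 1(a) AND (b)

Call a batch of $x$ of level $l$ *high* if more than $k_l$ of its outcomes satisfy $c+\gamma V^*(j)>Q^*(x)$. Each outcome does so with probability at most $\alpha$. So the batch is high with probability at most $e^{-\kappa_l}$, and with probability zero if $\alpha=0$. The sum over all batches is at most $2m\sum_l\delta/(8ml^2)<\delta$.

If no batch is high, then $\hat\Phi Q^*\le Q^*$ for every selection. Iterating the monotone contraction $\hat\Phi$ shows that its fixed point is at most $Q^*$. This proves (a).

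Fix $\epsilon>0$. Call the batch *low* if at most $k_l$ of its outcomes satisfy $c+\gamma V^*(j)>Q^*(x)-\epsilon$. Each outcome does so with a probability $p'>\alpha$. By (4) and (5), for large $l$ the batch is low with probability at most

$$\exp\Big(-\big(2^{l/2}(\sqrt{p'}-\sqrt\alpha)-\sqrt{\kappa_l}\big)^2\Big),$$

which is summable in $l$. By the Borel–Cantelli lemma, almost surely only finitely many batches are high or low.

If all levels tend to infinity, then eventually $\|\hat\Phi Q^*-Q^*\|\le\epsilon$, and so $\|Q_t-Q^*\|\le\epsilon/(1-\gamma)$. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (b). ∎

### A.3 THE ERROR OF ONE BATCH

Define the *risk* and the *error* of a table at a pair by

$$p(Q,x):=P_x\big(c+\gamma V_Q(j)>Q(x)\big),\qquad e(Q,x):=\max\big\{0,\sqrt{p(Q,x)}-\sqrt\alpha\big\}^2 .$$

**Lemma 1** *Fix a selection that gives $x$ a batch $b$ of level $l$, and fix the contents of all other batches. Let $Q$ be the table of the selection and $\lambda:=2^le(Q,x)$. Then the expectation of $e^{\lambda/4}$ over the contents of $b$ is at most $2e^{\kappa_l}$.*

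*Proof.* For $q\in[0,1/(1-\gamma)]$, replace the $x$-component of $\hat\Phi$ by the constant $q$. Let $Q^q$ be the fixed point of the resulting contraction. It does not depend on the contents of $b$. Since

$$\|Q^q-Q^{q'}\|\le\max\{|q-q'|,\ \gamma\|Q^q-Q^{q'}\|\},$$

we have $\|Q^q-Q^{q'}\|\le|q-q'|$. Therefore the set of outcomes

$$O_q:=\{(j,c): c+\gamma V_{Q^q}(j)>q\}$$

shrinks as $q$ grows. Let $Y_q$ be the number of outcomes of $b$ in $O_q$. It is binomial with mean $\mu_q:=2^lP_x(O_q)$.

Put $\hat q:=Q(x)$. Uniqueness of the fixed point gives $Q=Q^{\hat q}$, and the definition of $\hat\Phi$ gives $Y_{\hat q}\le k_l$.

Let $u\ge\kappa_l$, and consider the nonrandom set

$$I:=\{q:\sqrt{\mu_q}>\sqrt{2^l\alpha}+\sqrt u\}.$$

If $\lambda>u$, then $\hat q\in I$, so one of the events $\{Y_q\le k_l\}$ with $q\in I$ occurs. By (4) and (5), each of them has probability at most $\exp(-(\sqrt u-\sqrt{\kappa_l})^2)$. These events increase with $q$, so their union obeys the same bound.

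Since $2\sqrt{u\kappa_l}\le u/2+2\kappa_l$, we obtain

$$P(\lambda>u)\le e^{\kappa_l-u/2}.$$

This is trivially true for $0\le u<\kappa_l$ as well. Hence

$$\mathrm E\,e^{\lambda/4}\le1+\int_0^\infty\tfrac14e^{u/4}e^{\kappa_l-u/2}\,du=1+e^{\kappa_l}\le 2e^{\kappa_l}.\qquad∎$$

### A.4 THE ERRORS OF ALL BATCHES TOGETHER

The bounds of Lemma 1 cannot simply be multiplied, because each batch influences the errors of the others. We will restrict the coins so that a small random set of batches have no influence on one another. The next lemma shows that such a restriction is likely to preserve any set of coin patterns that is not too small.

**Lemma 2** *Let $G\subseteq\{0,1\}^d$ have density at least $\eta>0$, and let $\nu\in[0,1]$ satisfy $\nu\ln(1/\eta)\le1/8$. Independently for each coordinate, with probability $\nu$, fix it to a uniformly random bit. With probability at least $1/2$, the density of $G$ in the resulting subcube is at least $\eta/2$.*

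*Proof.* Let $X$ be uniform on $G$, let $J$ be the random set of fixed coordinates, and write $\mathrm h$ for entropy. For given $J$, the relative entropy of $X_J$ with respect to the uniform distribution is

$$|J|\ln2-\mathrm h(X_J)\le\sum_{k\in J}\big(\ln2-\mathrm h(X_k\mid X_1,\dots,X_{k-1})\big).$$

The mean of the right side over $J$ is $\nu(d\ln2-\mathrm h(X))\le\nu\ln(1/\eta)\le1/8$. By the inequalities of Pinsker and Jensen, the mean total variation distance between $X_J$ and the uniform distribution is at most $1/4$.

Let $f$ be the density of $G$ in the subcube divided by its density in the whole cube. This is the likelihood ratio of $X_J$ at the fixed bits. The mean total variation distance therefore equals $\mathrm E\max\{0,1-f\}$. It follows that $P(f<1/2)\le1/2$. ∎

Put

$$D:=mL,\qquad\eta:=\frac{\delta}{3mD},\qquad\nu:=\frac1{8\Lambda}.$$

The definition of $\Lambda$ gives

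$$2De^{\kappa_L}=e^\Lambda,\qquad 2/\eta\le e^\Lambda,\qquad \ln(3m/\delta)\le\Lambda,\qquad\Lambda>2.7.\tag{6}$$

A *profile* is a vector $z\in\{0,\dots,L\}^M$ of levels. A *chain* is a sequence of profiles that leads from $(0,\dots,0)$ to $(L,\dots,L)$ by raising one coordinate by one at each step. A chain has $D$ nonzero profiles, and there are at most $m^D$ chains. Below, $b$ ranges over the $2D$ batches of levels $1,\dots,L$.

Let $b$ be a batch of $x$ of level $l$, and let $z$ be a profile with $z(x)=l$. A *pattern* $\sigma$ assigns a bit to every $y\ne x$ with $z(y)\ge1$. Select $b$ for $x$ and $(y,z(y),\sigma(y))$ for each such $y$. With $Q$ the table of this selection, define

$$\lambda_b(z,\sigma):=2^le(Q,x).$$

Let $g_b(z)$ be the largest $u$ such that at least a fraction $\eta$ of the patterns have $\lambda_b(z,\sigma)\ge u$. Then less than a fraction $\eta$ of them have $\lambda_b(z,\sigma)>g_b(z)$. For a chain $Z$ let

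$$g_b(Z):=\max\{g_b(z): z\in Z,\ z(x)=l\}.$$

These numbers depend only on the contents of the batches.

**Lemma 3** *With probability at least $1-\delta/3$, every chain $Z$ satisfies $\sum_bg_b(Z)\le137D\Lambda^2$.*

*Proof.* Fix $Z$. Choose an auxiliary random set $U$ of batches, independently of their contents, as follows. Independently for each pair and each level $1,\dots,L$, with probability $\nu$, put one uniformly chosen twin into $U$. Thus $P(b\in U)=\nu/2$, and $U$ never contains both twins.

For a batch $b$ of $x$ of level $l$ and a profile with $z(x)=l$, let $C_b(z)$ be the set of patterns that select no batch of $U$ for any $y\neq x$. This is a nonempty subcube. Define

$$F_b:=\sum_{z\in Z,\ z(x)=l}\ \frac1{|C_b(z)|}\sum_{\sigma\in C_b(z)}e^{\lambda_b(z,\sigma)/4}.$$

The outer sum has between $1$ and $D$ terms. In particular, $F_b\ge1$.

*Step 1: fix $U$ and average over the contents.* Condition also on the batches outside $U$. For $b\in U$, the variable $F_b$ is then a function of the contents of $b$ alone. These variables are therefore independent. By Lemma 1 and (6), each has mean at most $2De^{\kappa_L}=e^\Lambda$. Hence

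$$\mathrm E\prod_{b\in U}\big(F_be^{-\Lambda}\big)\le1 .$$

Let $\mathrm E_U$ denote the average over $U$ alone, and put

$$W:=\mathrm E_U\sum_{b\in U}(\ln F_b-\Lambda).$$

Jensen's inequality gives $\mathrm E\,e^W\le1$.

*Step 2: fix the contents and average over $U$.* Given $b$, choose a profile $z\in Z$ that attains $g_b(Z)$. Let $G$ be the set of patterns with $\lambda_b(z,\sigma)\ge g_b(Z)$. Its density is at least $\eta$.

The event $b\in U$ concerns only the pair of $b$. Conditionally on it, $C_b(z)$ is therefore a random subcube as in Lemma 2, and $\nu\ln(1/\eta)\le1/8$ by (6). With conditional probability at least $1/2$, we thus have

$$\ln F_b\ge\ln(\eta/2)+g_b(Z)/4\ge g_b(Z)/4-\Lambda .$$

Since $\ln F_b\ge0$ always, it follows that $\mathrm E_U[\ln F_b\mid b\in U]\ge g_b(Z)/8-\Lambda/2$. Consequently

$$W\ge\frac\nu2\sum_b\Big(\frac{g_b(Z)}8-\frac{3\Lambda}2\Big)=\frac1{128\Lambda}\Big(\sum_bg_b(Z)-24D\Lambda\Big).$$

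*Step 3: all chains.* Apply Markov's inequality to step 1 and take a union bound. With probability at least $1-\delta/3$, every chain satisfies

$$W\le D\ln m+\ln(3/\delta)\le D\Lambda.$$

Step 2 then gives $\sum_bg_b(Z)\le24D\Lambda+128D\Lambda^2\le137D\Lambda^2$. ∎

### A.5 PROOF OF THEOREM 1(c)

Number the rounds from $0$. Let $z_r$ be the vector of levels in round $r$ and $\sigma_r$ its coins. No level exceeds $L$ within $T$ episodes. So the vectors $z_r$ that occur in this time form an initial part of some chain $Z$.

Whether round $r$ occurs, and the vector $z_r$, are determined by the batches, the earlier coins, and the randomness of the rule that chooses states and actions. The coins $\sigma_r$ are independent of all of these. Condition on all of these, assume that $z_r$ is a profile, and fix $x$ with $z_r(x)\ge1$. Condition also on $\sigma_r(x)$, and let $b$ be the batch selected for $x$. The other coins form a uniform pattern, so

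$$\lambda_b(z_r,\sigma_r)\le g_b(z_r)\tag{7}$$

fails with probability at most $\eta$. There are at most $mD$ choices of $r\in\{1,\dots,D\}$ and $x$. Thus (7) holds for all of them with probability at least $1-\delta/3$.

Assume this event and that of Lemma 3. At most $4m$ episodes use a pair of level $0$, and each has error at most $1$. A pair is used at most $4\cdot2^l$ times at level $l\ge1$. Each time its error is at most $2^{-l}g_b(Z)$ for one of its two twins $b$ of that level. Therefore

$$\sum_{t\le T}e(Q_t,x_t)\le4m+4\sum_bg_b(Z)\le549D\Lambda^2 .$$

Given the observed past and $x_t$, episode $t$ is a surprise with probability $p_t:=p(Q_t,x_t)$. We have $\sqrt{p_t}\le\sqrt\alpha+\sqrt{e(Q_t,x_t)}$. The triangle inequality in $\mathbb R^T$ gives

$$\sum_{t\le T}p_t\le \bar p:=\Big(\sqrt{\alpha T}+\sqrt{549D\Lambda^2}\Big)^2 .$$

Let $X$ be the number of surprises. Apply (3) with $s=1+\theta$, where $\theta:=\sqrt{\Lambda/\bar p}$ is not random, and use $\ln(1+\theta)\ge\theta/(1+\theta)$. Outside a further event of probability at most $\delta/3$,

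$$X\le(1+\theta)\bar p+(1+1/\theta)\Lambda=\big(\sqrt{\bar p}+\sqrt\Lambda\big)^2\le\big(\sqrt{\alpha T}+\sqrt\Gamma\big)^2 .$$

The last step uses $\sqrt{549}+1/\sqrt{2.7}<\sqrt{600}$. ∎

### A.6 PROOF OF THEOREM 2

Call an episode *exceptional* if it is a surprise, if it ends a round, or if the log-greedy rule forces its action. Among the first $T$ episodes, at most $mL$ end a round and at most $mL$ are forced. By Theorem 1(c), with probability at least $1-\delta$ there are at most $\Gamma+2mL\le2\Gamma$ exceptional episodes.

In a trial $s,\dots,s'$ without exceptional episodes the table is constant, and

$$c_t+\gamma V_s(j_t)\le Q_s(x_t)=V_s(i_t).$$

Multiply by $\gamma^{t-s}$ and sum. Since $V_s\ge0$, Theorem 1(a) gives

$$\sum_{t=s}^{s'}\gamma^{t-s}c_t\le V_s(i_s)\le V^*(i_s).\tag{8}$$

This proves (a).

For (b), the costs after the first $H$ episodes contribute at most $\epsilon$ to a return. So for each time $t$ counted in (b), the trial $t,\dots,t+H-1$ contains an exceptional episode. Each episode lies in at most $H$ such trials.

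For (c), let $p_k$ be the probability that trial $k$ contains an exceptional episode, given the past and $i^k$. Apply (3) with $s=1/2$. With probability at least $1-2\delta$,

$$\sum_kp_k\le(2\ln2)\,2\Gamma+2\ln(1/\delta)\le3\Gamma .$$

Couple trial $k$ with a run of $\pi_k$ from $i^k$, using the same outcomes as long as the actions agree. If the trial has no exceptional episode, they agree for $H$ steps. By (8), the return of the run is then at most $V^*(i^k)+\epsilon$. Hence $P(R^{\pi_k}(i^k)>V^*(i^k)+\epsilon)\le p_k$. The inequality in (c) therefore holds whenever $p_k\le\beta$, and at most $3\Gamma/\beta$ trials have $p_k>\beta$.

For (d), suppose that a state is visited infinitely often while one of its actions is used finitely often. Then the least count in that state is bounded. Eventually every visit takes a least used action, which makes the least count unbounded. This is a contradiction, so Theorem 1(b) applies. As the action sets are finite, every action that is greedy for $Q_t$ is eventually greedy for $Q^*$. ∎

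### A.7 PROOF OF THEOREM 3

(a) Give every state $d$ actions, all of which leave it unchanged. In each state, independently and uniformly, choose one action to cost $0$ and let the others cost $1$. Then $V^*=0$. Start $d$ trials in each state.

The free action is found within the first $k$ trials of a state with probability at most $k/d$. So the expected number of overruns is at least $n\sum_{k=1}^d(1-k/d)=(m-n)/2$. Some choice of the free actions attains this average.

For (b) and (c), take $m-1$ states with one action each. This action leads to a cost-free absorbing state with one action, at a cost uniform on $[0,1]$. Start in each of the $m-1$ states $N$ times, in a fixed order. Episode $t$ is a surprise whenever $c_t>Q_t(x_t)$.

(b) Let $r\in(0,1)$ be rational, and condition on all earlier costs of $x_t$ being at most $r$. The history then has the same law as in the MDP where the cost of $x_t$ is uniform on $[0,r]$. In that MDP, $Q^*(x_t)=r$. Hence $Q_t(x_t)\le r$ almost surely on this event.

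It follows that $Q_t(x_t)$ is almost surely at most the largest earlier cost of $x_t$, or is zero if there is none. So the $k$-th use of a pair is a surprise with probability at least $1/k$. Summing proves (b).

(c) Put $\Delta:=\frac12\sqrt{\alpha(1-\alpha)/N}\le\frac14$. Change the cost density of $x_t$ so that $(1-\alpha-\Delta,1]$ has mass $\alpha$, keeping the density constant on this interval and on its complement. In the changed MDP, $Q^*(x_t)=1-\alpha-\Delta$.

The relative entropy of the original history with respect to the changed one is at most

$$N\cdot\mathrm{KL}\big(\mathrm{Ber}(\alpha+\Delta)\,\|\,\mathrm{Ber}(\alpha)\big)\le\frac{N\Delta^2}{\alpha(1-\alpha)}=\frac14 .$$

Their total variation distance is therefore less than $3/8$. So in the original MDP, $Q_t(x_t)\le1-\alpha-\Delta$ with probability at least $1/2$. Also, $Q_t(x_t)\le1-\alpha$ with probability at least $1-\delta$.

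Each episode is thus a surprise with probability at least $\alpha(1-\delta)+\Delta/2$. Summing over the $T$ episodes proves (c). ∎

### A.8 PROOF OF THEOREM 4

Put $w:=\gamma^k$. The states are a start $s$, a corridor $u_1,\dots,u_k$, and a cost-free absorbing goal with one action. Each trial runs from $s$ to the goal.

- State $s$ has actions $a_1,\dots,a_{k+1}$. Action $a_{k+1}$ leads to the goal at cost $w$. For $r\le k$, action $a_r$ does the same with probability $1/2$. Otherwise it leads to $u_1$ at cost $w(1-(r-1)/k)$.
- For $h<k$, the only action of $u_h$ leads to $u_{h+1}$ at no cost.
- State $u_k$ has actions $b_1,\dots,b_k$, which lead to the goal. Action $b_r$ costs $r/k$, except in an *accident*, which has probability $k^{-3}$ and costs $1$.

There are $3k+1$ pairs, and $V^*(s)=w$. Call a trial through the corridor a *passage*.

Let $2\le r\le k$. As long as at most $r-2$ accidents have occurred, one of $b_1,\dots,b_{r-1}$ has had none. The update rule then gives

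$$V_Q(u_h)\le\gamma^{k-h}\,\frac{r-1}k\quad(1\le h\le k),\qquad Q(s,a_r)\le w.\tag{9}$$

The *start-up* lasts until $k$ passages have occurred and all entries $Q(s,\cdot)$ are at least $w$. While some entry is below $w$, each trial raises one such entry to $w$ with probability at least $1/2$. So the start-up has at most $3k+2$ passages in expectation.

Each of the following events has probability $O(1/k)$.

1. An accident occurs during the start-up. This has probability at most $(3k+2)k^{-3}$.
2. An accident occurs within the $k$ passages after one of the first $k-2$ accidents. This has probability at most $k^2k^{-3}$.
3. Fewer than $k-1$ accidents occur in $k^5$ trials. By (9) with $r=k$, action $a_{k+1}$ is taken at most once before accident $k-1$. So the expected number of trials up to that accident is at most $2k^4$, and Markov's inequality applies.

Assume that none of these events occurs. The first $k$ passages try each $b_r$ once. After that, the accidents hit $b_1,b_2,\dots$ in order.

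Fix $r$ with $2\le r\le k-1$, and consider the $k$ passages after accident $r-1$. They lie within the first $k^5$ trials, and each ends with $b_r$ at cost $r/k$.

Immediately after that accident, (9) still holds except at $h=k$. The updates are made in the order of the visits, so each passage carries the increase back by at most one state. Hence $Q(s,a_r)\le w$ still holds at the start of each of the $k$ passages. All entries at $s$ are at least $w$, so the agent takes some $a_{r'}$ with $r'\le r$. The return is at least

$$w\Big(1-\frac{r-1}k\Big)+w\,\frac rk=w\Big(1+\frac1k\Big)>V^*(s).$$

This gives $k$ overruns for each of the $k-2$ values of $r$. ∎
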